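# Beyond Scalars: The State Exponent of Randomized Ordinal Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding on which side of a threshold a product lies can take polynomially fewer states than carrying an estimate of the product. We study a chain of $n$ proportional updates, with a finite state stored between updates and fixed thresholds at the end. On every fixed input, each comparison with margin at least $1/K$ must be correct with probability at least $1-\delta-o(1)$, where $0<\delta<1/2$ is fixed and $K\to\infty$. We determine the minimum number of states, at every depth, up to a factor $K^{o(1)}$. Its exponent is the value of a fractional covering problem. One-time storage has exponent $1-2\delta$. At unbounded depth the exponent is $8/7$ for $\delta=1/3$ and $4/3$ for $\delta=1/4$, and it has infinitely many jumps as a function of $\delta$. Interfaces that threshold a stored scalar need exponents $1$ and $2$ in these two settings, so they are never optimal. The same proof gives the leading constant in the one-pass space complexity of Majority on worst-case inputs. With error $1/3+o(1)$, the majority of $n$ bits takes $(4/7+o(1))\log_2 n$ bits of memory, while every smaller fixed error requires at least $(3/5-o(1))\log_2 n$.

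## 1 Introduction

A state can support a decision about a number without locating that number. Suppose it records the number only modulo a randomly chosen period. If the number is close to a threshold, the residue shows on which side it lies. If the number is far away, the residue will almost always be far from that of the threshold, and the reader can abstain. Such a state serves one band of distances. Choosing the band at random gives every input some chance of being served.

We study this effect in the proportional composition problem of Anonymous (2027). A base proportion is multiplied by factors in $(0,1]$, and the product is compared with ordered category boundaries. That paper asks how much information an ordinal output must keep for later computation. It gives an exact answer for a deterministic encoding that is stored once: margin $1/K$ costs $\Theta(K)$ states, and an interval quantizer is optimal. Repeated quantization is left open, and the architecture proposed there passes a scalar from step to step. We ask what the best reusable state is when a fixed error probability is allowed, and whether it is a scalar.

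The answer is governed by the digits of the logarithm of the product. A comparison at distance $K^{-v}$ uses the digit at scale $v$. To survive a long chain, that digit must be protected from accumulated rounding by all the digits from scale $v$ to scale $2v$. An interface with error $\delta$ must serve each scale with probability $1-2\delta$, and it pays for the union of the digits it keeps. We prove that this accounting gives the exact exponent, with a shorter protecting range for shorter chains. The upper bound is a finite probabilistic automaton. The lower bound allows arbitrary transitions, a free clock and unlimited shared randomness.

For every fixed error in $(0,1/2)$, a stored scalar is then polynomially wasteful, however it is rounded. The exponent at unbounded depth depends discontinuously on the error. The argument also gives the leading constants for two classical problems: one-way communication for Greater-Than, and one-pass memory for Majority.

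These results are asymptotic and concern inputs chosen independently of the interface's coins. At a jump of the exponent, the upper bound needs the $o(1)$ allowance in the error. We make no claim about how such interfaces are learned.

## 2 Related Work

**Storage for threshold queries.** Theorem A.11 of Anonymous (2027) is the deterministic, depth-one case of our model. Its randomized version is essentially one-way Greater-Than, which needs $\Omega(d)$ bits on $d$-bit integers (Miltersen et al., 1998). Augmented indexing gives the coefficient $1-H_2(\delta)$, where $H_2$ is binary entropy (see Feldman & Xiao, 2014). At $\delta=1/3$ this is about $.082$; we show that the true coefficient is $1/3$. Srinivasan & Yehudayoff (2023) determined the discrepancy of Greater-Than using the Hilbert kernel as a hard distribution. We use the same kernel, together with the classical conjugate-function estimates of Kolmogorov and Zygmund (Zygmund, 1959).

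**Counting and repeated rounding.** Morris (1978) introduced probabilistic counters. Nelson & Yu (2022) determined their bit complexity up to a constant factor, and their construction uses a sampling counter for a gapped threshold problem. Wang (2024) proved tight deterministic bounds. El Arar et al. (2026) survey stochastic rounding. Random prime moduli go back to Freivalds (1977), and Wu et al. (2026) use modular counters at several frequencies for mean estimation. Our construction combines these standard devices. Our contribution is the optimal way to combine them and the proof that no other method has a smaller exponent.

**Memory lower bounds.** Braverman et al. (2020) proved that Majority needs $\Omega(\log n)$ bits even on random inputs, by adding up information retained over different time scales. Braverman et al. (2021) located the bias at which the coin problem begins to need polynomial width. We also add up contributions from different time scales, but we must identify which scales each individual run retains. The principle that a long convolution becomes flat over a range of scales appears in Hochman (2014). To our knowledge, the leading constant for worst-case Majority was not known at any fixed error in $(0,1/2)$.

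## 3 The Randomized Interface

### 3.1 Composition and Error

Fix boundaries $0<b_0<\dots<b_{Q-2}<1$, with $Q\ge2$. A depth-$n$ instance consists of $p\in[0,1]$ and $a_1,\dots,a_n\in(0,1]$, with product $s=pa_1\cdots a_n$. An *$M$-state interface* draws a seed $\omega$ independently of the instance and computes

$$z_0=E(\omega,p),\qquad z_t=F_t(\omega,z_{t-1},a_t)\quad(1\le t<n),\qquad H_q(\omega,z_{n-1},a_n)\in\{-1,1\}.$$

All maps are measurable, and every $z_t$ lies in $\{1,\dots,M\}$. The interface has *error at most $\delta$* if, for every instance and every $q$,

$$|s-b_q|\ge 1/K\quad\Longrightarrow\quad \Pr\{H_q\ne\operatorname{sgn}(s-b_q)\}\le\delta. \tag{1}$$

Depth $n=1$ is one-time storage.

An interface is an *automaton* if it uses one transition rule at all positions and only fresh coins at each step. Any randomness it reuses must then be stored in its state. An interface is *scalar* if each $H_q(\omega,z,\cdot)$ is nondecreasing. This includes every interface that attaches an estimate $\hat s$ to its state and compares $a_n\hat s$ with $b_q$.

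Throughout, $\delta\in(0,1/2)$ is fixed and $\beta=1-2\delta$. We let $K\to\infty$, with a depth $n=n(K)$ such that

$$\min\{2,\ \log n/\log K\}\longrightarrow\nu\in[0,2].$$

Every sequence of depths has a subsequence of this form. All depths $n\ge K^2$ have $\nu=2$.

### 3.2 Scales and Their Cost

Put $\psi(v)=v+\min\{v,\nu/2\}$ for $v\ge0$. A *scale set* is a finite union $V\subseteq[0,1]$ of closed intervals. Its *cost* is the Lebesgue measure

$$c_\nu(V)=\Big|\bigcup_{v\in V}[v,\psi(v)]\Big|. \tag{2}$$

The components of this union have the form $[u,\psi(v)]$, with $u\le v$ in $V$. We call the corresponding intervals $[u,v]$ the *windows* of $V$. They cover $V$, and $c_\nu(V)$ is the sum of $\psi(v)-u$ over the windows.

A *$\beta$-cover* is a random scale set, with finitely many possible values, such that $\Pr\{v\in V\}\ge\beta$ for every $v\in[0,1]$. Define

$$m_\nu(\beta)=\inf_{\beta\text{-covers}}\ \max_{V\text{ in the support}}c_\nu(V). \tag{3}$$

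## 4 How Many States Does a Reusable Decision Need?

**The state exponent (Theorem 4.1).** *In the setting of Section 3.1:*

1. *There are automata with error at most $\delta+o(1)$ and at most $K^{m_\nu(\beta)+o(1)}$ states. For $\nu=2$, one automaton serves all depths.*
2. *All interfaces with error at most $\delta+o(1)$ have at least $K^{m_\nu(\beta)-o(1)}$ states.*

The function $m_\nu$ is nondecreasing. At its continuity points, and hence for all but countably many $\delta$, the same exponent holds for error at most $\delta$ exactly.

**Construction.** Draw a scale set from a nearly optimal cover. For each window $[u,v]$, round the logarithmic increments stochastically to a step of about $K^{-\psi(v)}$, and add them modulo a random period of about $K^{-u}$. A counter answers only when its residue is near that of the threshold. If no counter answers, toss a coin. Appendix A shows that the counters give a wrong answer with probability $o(1)$. The same states therefore support selective output with abstention probability at most $2\delta+o(1)$.

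**Why the bounds match.** We feed the interface a tree of increments, with many small increments between successive large ones. Call a level *kept* if the states before and after its typical subtree nearly determine that subtree's sum. A state at a random leaf reveals one digit for each kept level, so few levels can be kept in one run. A level that is not kept contributes many independent errors, which blur the total over a range of scales. A comparison at scale $v$ therefore has an advantage only when the levels from $v$ to $\psi(v)$ are all kept. The kept levels thus form a $\beta$-cover (Appendices B.2–B.4).

**One-time storage (Theorem 4.2).** *Every interface with error at most $\delta$ has $M\ge cK^{1-2\delta}$, where $c>0$ depends only on $b_0$. Comparing two $d$-bit integers by a one-way protocol with fixed error $\delta$ takes $(1-2\delta)d+o(d)$ bits in the worst case, with public or private coins.*

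**The cost of a scalar (Theorem 4.3).** *Among scalar interfaces with error at most $\delta+o(1)$, the optimal state count is $K^{1+\nu/2+o(1)}$. For every $\nu\in[0,2]$ and $\delta\in(0,1/2)$, this exponent is strictly larger than $m_\nu(\beta)$.*

Stochastic rounding attains the scalar exponent. Any polynomial improvement on it must therefore use a nonmonotone readout.

## 5 Exact Values and Streaming Majority

**Values and jumps (Theorem 5.1).** *Let $r\ge2$ be an integer.*

1. *$m_0(\beta)=\beta$.*
2. *For every $\nu$, the value $m_\nu(1/r)$ is the unique $m$ for which the recurrence $x_0=0$, $\psi(x_k)=m+x_{k-1}$ gives $x_r=1$. In particular, $m_2(1/r)=2^r/(2^r-1)$.*
3. *$m_2(1-1/r)=2-2/(2^r-1)$.*
4. *If $\beta>1/r$, then $m_2(\beta)\ge 3\cdot2^r/(3\cdot2^r-4)$. If $\beta>1-1/r$, then $m_2(\beta)\ge2-2^{1-r}$. Hence $m_2$ jumps at every $1/r$ and every $1-1/r$.*

For example, part 2 gives the full dependence on depth at two common error levels. Up to factors $K^{o(1)}$, the optimal state counts are

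$$\min\{(nK)^{1/2},\ n^{1/3}K^{2/3},\ K^{4/3}\}\qquad\text{at error }1/4+o(1),$$

$$\min\{n^{1/2}K^{1/3},\ (nK)^{2/5},\ n^{2/7}K^{4/7},\ K^{8/7}\}\qquad\text{at error }1/3+o(1).$$

**Majority without a margin (Theorem 5.2).** *Consider randomized algorithms that read $n$ bits once, in a fixed order, and decide whether more than half are ones, with error at most $\delta+o(1)$ on every input. The optimal worst-case memory is*

$$\big(\tfrac12 m_2(1-2\delta)+o(1)\big)\log_2 n\quad\text{bits}.$$

*The upper bound uses fresh coins and no clock. The lower bound allows a free clock and a free seed.*

**Table 1:** Exponents at error $\delta+o(1)$. The second and third columns are exponents of $K$. The last two are coefficients of $\log_2 n$.

| $\delta$ | Stored once | Unbounded depth | Majority | Majority, any smaller fixed error |
|---|---|---|---|---|
| $3/8$ | $1/4$ | $16/15$ | $8/15$ | $\ge6/11$ |
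| $1/3$ | $1/3$ | $8/7$ | $4/7$ | $\ge3/5$ |
| $1/4$ | $1/2$ | $4/3$ | $2/3$ | $\ge3/4$ |
| $1/6$ | $2/3$ | $12/7$ | $6/7$ | $\ge7/8$ |
| $1/10$ | $4/5$ | $60/31$ | $30/31$ | $\ge31/32$ |

## 6 Discussion and Limitations

Once a fixed error is allowed, a smallest composable state for ordered decisions need not be ordered itself. Periodic features at a random selection of scales attain the optimal exponent, and a rounded scalar does not. The results also bound this advantage. At unbounded depth and error $1/(2r)+o(1)$, the exponent improves on that of a scalar by exactly $2/(2^r-1)$. Scalars are thus nearly optimal when errors must be rare.

We do not have a closed form for $m_\nu$ at every $\beta$, although finite linear programs approximate it to any accuracy (Appendix C). At a jump, we do not determine the exponent for error at most $\delta$ exactly; it lies between the two one-sided limits. The factors $K^{o(1)}$ may matter at practical precisions. Finally, (1) is a guarantee for each query separately. It does not cover inputs chosen after seeing earlier answers.

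## AI Use Statement

This paper was written by an AI system. Its proofs have not been checked in a proof assistant, and it reports no experiments.

## References

Anonymous. Beyond labels: A composable ordinal interface for language models. Under review at *ICLR*, 2027.

Mark Braverman, Sumegha Garg, and David P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

Mark Braverman, Sumegha Garg, and Or Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021.

El-Mehdi El Arar, Massimiliano Fasi, Silviu-Ioan Filip, and Mantas Mikaitis. What is new in stochastic rounding: A survey on theory, hardware, and applications. arXiv:2603.06060, 2026.

Vitaly Feldman and David Xiao. Sample complexity bounds on differentially private learning via communication complexity. In *COLT*, 2014.

William Feller. *An Introduction to Probability Theory and Its Applications*, volume II, 2nd edition. Wiley, 1971.

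Rūsiņš Freivalds. Probabilistic machines can use less running time. In *IFIP Congress*, 1977.

Michael Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics*, 180(2), 2014.

Peter Bro Miltersen, Noam Nisan, Shmuel Safra, and Avi Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

Robert Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10), 1978.

Jelani Nelson and Huacheng Yu. Optimal bounds for approximate counting. In *PODS*, 2022.

Srikanth Srinivasan and Amir Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

Yichuan Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

Zeyu Wu, Zihao Wang, and Minghua Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

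Antoni Zygmund. *Trigonometric Series*, 2nd edition. Cambridge University Press, 1959.

## A The Construction

*Proof of Theorem 4.1(1).* Fix a $\beta$-cover whose costs are at most $m$. We construct automata with $K^{m+o(1)}$ states. Letting $m$ decrease to $m_\nu(\beta)$ slowly enough then proves the claim.

**Logarithmic coordinates.** Fix an integer $T\ge1+\ln(1/b_0)$. Write $a_0=p$, $x_t=\min\{T,\ln(1/a_t)\}$ and $S=\sum_{t=0}^n x_t$. For the queried boundary $b$, put $\tau=\ln(1/b)$ and $d=S-\tau$. The required answer is $-\operatorname{sgn}d$. The stored state will not depend on $b$.

Choose an integer $\Lambda=K^{o(1)}$ with $\Lambda\ge\ln^2K$. If $\nu<2$, also require $\Lambda\ge nK^{-\nu}$.

A counter with step $h$ rounds each of $x_0,\dots,x_{n-1}$ to an adjacent multiple of $h$, independently and without bias, and adds the results. The readout adds $x_n$ exactly. Call the total $\hat S$. Rounding $x$ has variance at most $\min\{h^2,hx\}$, so

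$$\mathbb E\hat S=S,\qquad \operatorname{Var}\hat S\le\min\{nh^2,hS\}. \tag{4}$$

**The coarse counter.** This counter has step $1/\Lambda$ and saturates at $T$. Uniformly over instances, with probability $1-o(1)$,

$$|\min\{\hat S,T\}-\min\{S,T\}|<1/2.$$

For $S\le2T$ this follows from (4) and Chebyshev's inequality. For $S>2T$ it follows from $\Pr\{\hat S<T\}\le4/(\Lambda S)$.

The counter *fires* if $|\min\{\hat S,T\}-\tau|\ge1/2$, and reports the sign of this difference as $\operatorname{sgn}d$. It has priority over all other counters. Outside an event of probability $o(1)$, it is correct whenever it fires, and it fires whenever $|d|\ge1$.

We may therefore assume $|d|<1$. Then $S<T$, no input was capped, and $|d|\ge|s-b|\ge1/K$.

**The modular counters.** Draw $V$ from the cover. Independently, draw $P$ uniformly from the first $\Lambda$ primes that are at least $5$. Store both. For each window $[u,v]$ of $V$, put

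$$w=K^{-u},\qquad h=w/\lceil\Lambda K^{\psi(v)-u}\rceil,$$

and keep a counter with step $h$ modulo $Pw$. It has $K^{\psi(v)-u+o(1)}$ states. The number of windows is bounded, so the whole automaton has at most $K^{m+o(1)}$ states.

If $v\le\nu/2$, use the bound $hS$ in (4). Otherwise $\nu<2$, and we use $nh^2$. In both cases $\operatorname{Var}\hat S\le TK^{-2v}/\Lambda$. Thus, with probability $1-o(1)$, the value $\hat d=\hat S-\tau$ satisfies

$$|\hat d-d|<K^{-v}/2. \tag{5}$$

Let $\rho\in[-Pw/2,Pw/2)$ be the residue of $\hat d$ modulo $Pw$. The counter fires if $K^{-v}/2\le|\rho|\le2w$, and reports $\operatorname{sgn}\rho$. Assume (5).

- If $K^{-v}\le|d|\le K^{-u}$, then $\rho=\hat d$ and the counter fires.
- If it fires with $\rho=\hat d$, then $|\hat d|>|\hat d-d|$, so its report is correct.
- If it fires with $\rho\ne\hat d$, then $P$ divides a nonzero integer within distance $2$ of $\hat d/w$. There are at most five such integers, each of size $O(K)$ and so with $O(\log K)$ prime factors. Since $P$ is independent of $\hat d$, this case has probability $O(\log K/\Lambda)=o(1)$.

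The scale $\log_K(1/|d|)$ lies in $[0,1]$, so it belongs to $V$ with probability at least $\beta$. Hence some counter fires with probability at least $\beta-o(1)$, and a wrong report has probability $o(1)$. Tossing a fair coin when no counter fires gives error at most $(1-\beta)/2+o(1)=\delta+o(1)$. For $\nu=2$, no parameter depends on $n$. □

## B Lower Bounds

Throughout this appendix $b=b_0$, and $c_b\in(0,1]$ denotes a constant depending only on $b$.

### B.1 One-Time Storage

**Lemma B.1 (comparison on an interval).** *Let $0<\varepsilon\le1$. Suppose that $x\in[-1,1]$ is encoded as $z=z(\omega,x)\in\{1,\dots,M\}$, and that readouts $f_{\omega,z}:[-2,2]\to\{-1,1\}$ satisfy*

$$\mathbb E_\omega\big[f_{\omega,z(\omega,x)}(t)\big]\operatorname{sgn}(t-x)\ge\beta\qquad\text{whenever }|t-x|\ge\varepsilon.$$

*Then $M\ge\varepsilon^{-\beta}/(4\pi e^3)$.*

*Proof.* For a readout $f$, define on the upper half-plane

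$$G_f(\zeta)=\exp\Big(\frac12\int_{-2}^2\frac{f(t)}{t-\zeta}\,dt\Big).$$

The imaginary part of the integral has absolute value less than $\pi$, so $\operatorname{Re}G_f>0$. For $\lambda>0$, the function $U=\operatorname{Re}\big(G_f/(G_f+\lambda)\big)$ is therefore harmonic and takes values in $[0,1]$. It is at least $1/2$ wherever $|G_f|\ge\lambda$.

At $\zeta=i(1+\varepsilon)$ we have $|G_f|\le e^2$, so $U\le e^2/\lambda$ there. The Poisson formula gives

$$\int_{\mathbb R}\frac{U(x+i\varepsilon)}{\pi(1+x^2)}\,dx\le\frac{e^2}{\lambda}.$$

For $x$ uniform on $[-1,1]$, it follows that $\Pr\{|G_f(x+i\varepsilon)|\ge\lambda\}\le2\pi e^2/\lambda$. Fix $\omega$, take a union bound over the $M$ states, and integrate the tail. For the readout $f=f_{\omega,z(\omega,x)}$ actually selected, we obtain

$$\mathbb E_{\omega,x}\ln|G_f(x+i\varepsilon)|\le\ln(2\pi e^2M)+1.$$

On the other hand,

$$\ln|G_f(x+i\varepsilon)|=\frac12\int_{-2}^2 f(t)\,\frac{t-x}{(t-x)^2+\varepsilon^2}\,dt.$$

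For each $x$, the hypothesis bounds its expectation over $\omega$ from below by

$$\beta\int_\varepsilon^1\frac{y\,dy}{y^2+\varepsilon^2}-\int_0^\varepsilon\frac{y\,dy}{y^2+\varepsilon^2}\ \ge\ \beta\ln(1/\varepsilon)-\ln2.$$

Comparing the two bounds proves the lemma. □

*Proof of Theorem 4.2.* Set $p=b^{(2+x)/4}$ and $a_n=b^{(2-t)/4}$, and set all other factors to one. Then $s-b$ has the sign of $t-x$, and $|s-b|\ge c_b|t-x|$. Lemma B.1 with $\varepsilon=1/(c_bK)$ gives $M\ge c_bK^\beta/(4\pi e^3)$. This bound is trivial when $\varepsilon>1$.

For integer comparison, divide $[-2,2]$ into $2^d$ equal cells. A protocol that compares cell indices satisfies Lemma B.1 with $\varepsilon=2^{3-d}$, so it sends at least $\beta d-O(1)$ bits.

Conversely, represent integers $X,Y$ by $x=X2^{-d}$ and $t=(Y+\frac12)2^{-d}$. This gives a depth-one instance with $K=O(2^d)$. Apply Appendix A with an error parameter slightly below $\delta$, and use $m_0(\beta)=\beta$ (Appendix C). □

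The constant $c$ does not depend on $\delta$, so this also proves Theorem 4.1(2) for $\nu=0$. In Appendices B.2–B.4 we assume $\nu>0$.

### B.2 A Tree of Increments

Fix a large integer $\ell$, and set

$$L=2\ell,\qquad g=\lfloor\nu\ell\rfloor,\qquad B=\lfloor K^{1/(\ell+2)}\rfloor,\qquad N=(L+1)B^{L+1}.$$

We let $K\to\infty$ with $\ell$ fixed. In particular, we may assume $B\ge L+1$.

**The instance.** Take a rooted tree with levels $0,\dots,L$. A node at a level $k<g$ has $B$ children, and every other nonleaf has one child. Level $k$ then has $n_k=B^{\min\{k,g\}}$ nodes. Put $\Delta_k=B^{L-k}$.

Each node $\alpha$ receives an independent uniform *digit* $X_\alpha\in\{0,\dots,B-1\}$. At level $k$, its *weight* is $\Delta_kX_\alpha$. Let $Y_\alpha$ be the total weight of the subtree rooted at $\alpha$, and let $S$ be the weight of the whole tree. Then

$$0\le Y_\alpha\le(L+1)B\Delta_k\le B^2\Delta_k,\qquad 0\le S\le N. \tag{6}$$

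Visit the nodes of levels at most $g$ in preorder. A node at a level $k<g$ emits its own weight. A node at level $g$ emits $Y_\alpha$. This produces at most $2B^g$ inputs, which is at most $n$ for large $K$. Pad with zeros to $n$ inputs. Finally, emit

$$2N-S+\xi,$$

where the integer $\xi$ is independent of the digits and the seed, and $\Delta_\ell/2\le|\xi|\le N$.

Present each input $x$ to the interface as the factor $b^{x/(2N)}$, with the first factor serving as $p$. The product is $s=b^{1+\xi/(2N)}$. For large $K$,

$$|s-b|\ge \frac{c_b|\xi|}{N}\ge\frac{c_bB^{-\ell-1}}{2(L+1)}\ge\frac1K.$$

Let $Z$ be the state after the tree has been read. The negated output is a function $f(\omega,Z,\xi-S)\in\{-1,1\}$, and the error bound gives

$$\mathbb E\big[f(\omega,Z,\xi-S)\operatorname{sgn}\xi\big]\ge\beta-o(1). \tag{7}$$

**Conditioning on a level.** The *block* of $\alpha$ is the run of consecutive inputs that involve digits of its subtree. At levels $k\ge g$, this is a single input. Let $W_\alpha$ list the digits of the proper ancestors of $\alpha$ and the states just before and just after its block. We use a fixed dummy state before the first input.

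Let $\mathcal F_k$ be generated by $\omega$ and all $W_\alpha$ at level $k$. It determines $Z$ and every digit at levels less than $k$.

**Lemma B.2 (independent subtrees).** *Given $\mathcal F_k$, the digit arrays of the level-$k$ subtrees are independent. The conditional law of the array under $\alpha$ depends only on $(\omega,W_\alpha)$.*

*Proof.* Fix $\omega$ and the digits at levels less than $k$. This fixes all inputs outside the level-$k$ blocks. Prescribe any attainable list of states at the two ends of these blocks. The list occurs exactly when each block carries its prescribed initial state to its prescribed final state. The condition for $\alpha$ concerns only the digits in its subtree, and it is specified by $(\omega,W_\alpha)$. A product measure conditioned on a product event remains a product measure. □

Let $y_\alpha$ and $\sigma_\alpha^2$ be the conditional mean and variance of $Y_\alpha$. Both are functions of $(\omega,W_\alpha)$. Call level $k$ *kept* if

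$$\sum_{\alpha\text{ at level }k}\sigma_\alpha^2\le n_k\Delta_k^2/B. \tag{8}$$

This event belongs to $\mathcal F_k$. Let $\mathcal D\subseteq\{0,\dots,L\}$ be the random set of kept levels.

### B.3 Kept Levels and Decisions

**Lemma B.3 (few levels are kept).** $\Pr\{|\mathcal D|\ge1+\log_BM\}=o(1)$.

*Proof.* Independently choose a uniform leaf, with path $\alpha_0,\dots,\alpha_L$ from the root. Put

$$\mathcal A=\{k:|Y_{\alpha_k}-y_{\alpha_k}|\le\Delta_k\}.$$

The node $\alpha_k$ is uniform on its level. By (8) and Chebyshev's inequality, $\Pr\{k\in\mathcal D\setminus\mathcal A\}\le1/B$. Thus $\mathcal D\subseteq\mathcal A$ except with probability at most $(L+1)/B$.

Fix $\omega$, the path, all digits off the path, and a set of levels $A$. We count the assignments of path digits for which $\mathcal A=A$.

First specify the state just after the input that contains the leaf. There are at most $M$ choices. All later tree inputs involve only digits off the path. This state therefore determines the state at the end of the block of every $\alpha_k$.

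Next specify the path digits in order of increasing level. Once the digits at levels less than $k$ are known, so are all inputs before the block of $\alpha_k$. Hence $W_{\alpha_k}$ and $y_{\alpha_k}$ are known. Moreover,

$$Y_{\alpha_k}=(\text{known weight off the path})+\Delta_k(X_{\alpha_k}+\theta),\qquad0\le\theta<1,$$

where $\theta$ comes from the deeper path digits. If $k\in A$, this confines $X_{\alpha_k}$ to a half-open interval of length three. If $k\notin A$, there are at most $B$ choices.

The count is at most $M3^{|A|}B^{L+1-|A|}$. The path digits are uniform, so $\Pr\{\mathcal A=A\}\le M3^{|A|}B^{-|A|}$. Summing over all $A$ with $|A|\ge1+\log_BM$ gives at most $4^{L+1}/B=o(1)$. □

The next lemma uses two classical facts.

- **(F1)** Suppose that $S$ is a constant plus a sum of independent variables in $[0,R]$, with total variance $\sigma^2>0$. Then every interval of length $y$ has probability $O((y+R)/\sigma)$. This follows from the Berry–Esseen theorem (Feller, 1971, Section XVI.5), since the absolute third central moments sum to at most $R\sigma^2$.
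- **(F2)** The sums $\sum_{z=1}^J\sin(z\theta)/z$ are bounded uniformly in $J$ and $\theta$ (Zygmund, 1959).

For $1\le j\le\ell$, define the possibly empty set of levels

$$J_j=\big\{k\in\mathbb Z:\ j+2\le k\le\min\{2j-3,\ j+(g-3)/2\}\big\}.$$

**Lemma B.4 (a decision needs a band of levels).** *For each $1\le j\le\ell$, we have $\Pr\{J_j\subseteq\mathcal D\}\ge\beta-o(1)$.*

*Proof.* Put $R=\Delta_j$. On the integers, let $\kappa(z)=1/z$ for $R\le|z|\le BR$, and let $\kappa(z)=0$ otherwise. Then $\Gamma:=\|\kappa\|_1\ge2\ln B$. By (F2) and Plancherel's theorem, convolution with $\kappa$ has norm $O(1)$ on square-summable sequences.

Let $\phi$ be the uniform distribution on the integers in $[-R/2,R/2]$. Take $\xi=\zeta+\zeta'$, where $\zeta\sim|\kappa|/\Gamma$ and $\zeta'\sim\phi$ are independent. This $\xi$ lies in the allowed range, and $\operatorname{sgn}\xi=\operatorname{sgn}\zeta$.

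For $k\in J_j$, let $\mathcal E_k$ be the event that $k$ is the least element of $J_j\setminus\mathcal D$. We show that each $\mathcal E_k$ contributes $o(1)$ to (7).

Condition on $\mathcal F_k$. We may assume that $k$ is not kept, since otherwise $\mathcal E_k$ is impossible. By Lemma B.2 and (6), $S$ is a constant plus a sum of independent variables in $[0,R]$; here we use $k\ge j+2$. The upper limit in $J_j$ says that $2k-\min\{k,g\}\le2j-3$. The conditional variance of $S$ therefore satisfies

$$\sigma^2>n_k\Delta_k^2/B\ge(BR)^2. \tag{9}$$

Define $\mu(x)=\Pr\{\mathcal E_k,\ -S=x\mid\mathcal F_k\}$. This measure is dominated by the conditional law of $-S$. By (F1), $\|\mu*\phi\|_\infty=O(1/\sigma)$. Its mass is at most one, so $\|\mu*\phi\|_2=O(\sigma^{-1/2})$.

The conditioning fixes $\omega$ and $Z$. The conditional contribution of $\mathcal E_k$ to (7) is thus

$$\frac1\Gamma\sum_{y\in\mathbb Z}f(\omega,Z,y)\,(\mu*\phi*\kappa)(y)\ \le\ \frac{\|\mu*\phi*\kappa\|_1}{\Gamma}.$$

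Write $\mu=\mu'+\mu''$, where $\mu'$ is the part within distance $\Gamma\sigma$ of the conditional mean of $-S$. Chebyshev's inequality gives $\|\mu''\|_1\le\Gamma^{-2}$, so $\|\mu''*\phi*\kappa\|_1\le1/\Gamma$. By (9), the sequence $\mu'*\phi*\kappa$ is supported on $O(\Gamma\sigma)$ integers. The Cauchy–Schwarz inequality gives

$$\|\mu'*\phi*\kappa\|_1\le O(\sqrt{\Gamma\sigma})\,\|\mu'*\phi\|_2=O(\sqrt\Gamma).$$

Each $\mathcal E_k$ therefore contributes at most $O(\Gamma^{-1/2})=o(1)$. There are at most $L$ such events, and they partition $\{J_j\not\subseteq\mathcal D\}$. The event $\{J_j\subseteq\mathcal D\}$ contributes at most its probability, so (7) proves the claim. □

The set $\mathcal D$ is defined before $\xi$ is chosen. Lemma B.4 therefore constrains the same random set for every $j$.

### B.4 From Kept Levels to a Cover

*Proof of Theorem 4.1(2) for $\nu>0$.* Let $m^*=\liminf\log M/\log K$, which we may assume finite. Fix $0<\eta<\nu/2$, and take $\ell$ with $\eta\ell>5$. Pass to a subsequence that attains $m^*$ and along which the law of $\mathcal D$ converges. By Lemmas B.3 and B.4, the limit law satisfies

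$$|\mathcal D|\le(\ell+2)m^*+1\ \text{ almost surely},\qquad \Pr\{J_j\subseteq\mathcal D\}\ge\beta\quad(1\le j\le\ell).$$

Draw $\mathcal D$ from this law. Call $j$ *good* if $\eta\ell<j\le\ell$ and $J_j\subseteq\mathcal D$. Then

$$V=[0,\eta]\cup\bigcup_{j\text{ good}}\Big[\frac{j-1}{\ell},\frac j\ell\Big]$$

is a $\beta$-cover.

To bound its cost, put $e_j=\ell\psi(j/\ell)=\min\{2j,\ j+\nu\ell/2\}$. Then

$$c_\nu(V)\le2\eta+\frac1\ell\Big|\bigcup_{j\text{ good}}[j-1,e_j]\Big|.$$

This union is the $3$-neighborhood of $I=\bigcup_{j\text{ good}}[j+2,e_j-3]$. Every point of $[j+2,e_j-3]$ has its integer part in $J_j$, so $|I|\le|\mathcal D|$. Each of these intervals has length at least $\eta\ell-5$, so $I$ has at most $|\mathcal D|/(\eta\ell-5)$ components. Consequently,

$$m_\nu(\beta)\le2\eta+\frac{(\ell+2)m^*+1}{\ell}\Big(1+\frac6{\eta\ell-5}\Big).$$

Letting $\ell\to\infty$ and then $\eta\to0$ gives $m_\nu(\beta)\le m^*$. □

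### B.5 Scalar Interfaces

*Proof of Theorem 4.3.* For the upper bound, use one counter from Appendix A, with step $K^{-\psi(1)}/\Lambda$, saturating at the first grid point above $T$. Compare its total with $\tau$. This readout is monotone. By (4), the rounding error has variance $O(K^{-2}/\Lambda)$ when $S\le2T$. When $S>2T$, we have $\Pr\{\hat S<T\}=o(1)$ as before. The error is thus $o(1)$, with $K^{1+\nu/2+o(1)}$ states.

For the lower bound with $\nu=0$, take $p$ uniform on $[\sqrt b,1]$ and set the middle factors to one. The two queries $a_n=(b\pm1/K)/p$ are both answered correctly with probability at least $\beta-o(1)$. For a given seed and state, monotonicity confines all such $p$ to an interval of length $O(1/K)$. Hence $M=\Omega(K)$.

For $\nu>0$, use the tree, with $\ell$ large enough that $g\ge6$. Both queries $\xi=\pm\Delta_\ell$ are answered correctly with probability at least $\beta-o(1)$. By monotonicity, this event confines $S$ to an interval of length $2\Delta_\ell$ determined by $(\omega,Z)$.

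Suppose that a level $k$ with $6\le k\le e_\ell-3$ is not kept. Given $\mathcal F_k$, the standard deviation of $S$ satisfies $\sigma\ge B^{5/2}\Delta_k$, because $n_k\ge B^6$. It also satisfies $\sigma\ge B\Delta_\ell$, by the calculation in (9) with $j=\ell$. By (6) and (F1), the interval has conditional probability

$$O\big((\Delta_\ell+B^2\Delta_k)/\sigma\big)=o(1).$$

All these levels are therefore kept together with probability at least $\beta-o(1)$. Lemma B.3 gives $(\ell+2)m^*+1\ge e_\ell-9$, where again $m^*=\liminf\log M/\log K$. Since $e_\ell=\ell(1+\nu/2)$, letting $\ell\to\infty$ proves the lower bound.

The strict inequality $m_\nu(\beta)<1+\nu/2$ is proved in Appendix C. □

### B.6 Majority

*Proof of Theorem 5.2.* Put $K=\sqrt n$ and $\nu=2$.

**Lower bound.** Here $g=L$, so every node emits its own weight. Write the weight of a level-$k$ node in unary, in a field of $B\Delta_k$ bits. These fields have total length $N$. Write the final input in a field of $3N$ bits. For large $n$ we have $4N\le n$. Fill the remaining positions with a fixed string containing $\lfloor(n-4N)/2\rfloor$ ones.

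The stream has $\lfloor n/2\rfloor+\xi$ ones, so its majority gives $\operatorname{sgn}\xi$, and (7) holds. Appendices B.3 and B.4 use only (7) and the states between fields. They give $M\ge K^{m_2(\beta)-o(1)}$.

**Upper bound.** Apply Appendix A with each increment equal to the input bit divided by $n$, and with $\tau=(\lfloor n/2\rfloor+\frac12)/n$. Round the last increment like the others.

Change only a window of the form $[u,1]$. For it, take $h=1/n$ and $w=\lceil nK^{-u}\rceil/n$, and fire whenever $|\rho|\le2w$. This counter has no rounding error, so it serves every $0<|d|\le K^{-u}$. It has $K^{2-u+o(1)}$ states, as before, and the bound on false firing is unchanged. Distances below $1/K$ are now served whenever $1\in V$, which has probability at least $\beta$. □

## C The Covering Problem

*Proof of Theorem 5.1.*

**Part 1.** Here $c_0(V)=|V|$, and every $\beta$-cover has $\mathbb E|V|\ge\beta$. Conversely, divide $[0,1]$ into $\ell$ equal closed cells and choose $\lceil\beta\ell\rceil$ of them uniformly. Then let $\ell\to\infty$.

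**Part 2.** The map $\psi$ is an increasing continuous bijection of $[0,\infty)$. So $x_r$ increases continuously from $0$ to $\infty$ with $m$, and the stated $m$ exists and is unique. The $r$ intervals $[x_{k-1},x_k]$ each cost $m$, and a uniform choice among them is a $1/r$-cover. Summing the recurrence gives

$$rm=1+\sum_{k=1}^r\min\{x_k,\nu/2\}.$$

Suppose that some $1/r$-cover had all costs below $m$. No window could then contain two of the points $x_k$. A window $[u,v]$ costs $(v-u)+\min\{v,\nu/2\}$, so

$$c_\nu(V)\ge|V|+\sum_{k=1}^r\mathbf 1\{x_k\in V\}\min\{x_k,\nu/2\}.$$

Taking expectations gives $\mathbb E\,c_\nu(V)\ge m$, a contradiction.

For $\nu=2$, the recurrence gives $x_k=m(1-2^{-k})$. The two formulas after Theorem 5.1 are the cases $r=2$ and $r=3$, computed from $\psi^{-1}(y)=\max\{y/2,\ y-\nu/2\}$.

**Part 3.** Add the point $0$ to every scale set, which does not change its cost. Define the *gaps* of $V$ to be the open intervals between consecutive windows, together with $(v,2)$ if the last window ends at $v<1$. A gap $(y,y')$ has *saving* $y'-2y>0$. The cost $c_2(V)$ equals $2$ minus the total saving.

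For the upper bound, put $y_k=2(2^k-1)/(2^r-1)$ and

$$V_k=[0,1]\setminus(y_{k-1},y_k),\qquad1\le k\le r. \tag{10}$$

Each point is missed by at most one of these sets, and each set saves $2/(2^r-1)$.

For the lower bound, take a $(1-1/r)$-cover in which every set saves at least $\lambda>0$. The covering conditions are finitely many rational linear inequalities in the probabilities. We may therefore assume that the cover is uniform on a list of $rt$ sets, for some integer $t$.

Every point of $(0,2)$ lies in at most $t$ gaps. For a point above $1$, this holds because any gap containing it also contains $1$. Coloring the gaps greedily by left endpoint splits them into $t$ classes of disjoint intervals.

Give a gap the score $\min\{1,\text{saving}/\lambda\}$. Each set has total score at least one, so some class has total score at least $r$. List the gaps of that class from right to left, with scores $\theta_1,\theta_2,\dots$. The right endpoint of gap $k$ is at least $\lambda\theta_k$ plus twice the right endpoint of gap $k+1$, taken to be zero after the last gap. Hence

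$$2\ge\lambda\sum_k2^{k-1}\theta_k\ge\lambda(2^r-1).$$

The last step uses $0\le\theta_k\le1$ and $\sum_k\theta_k\ge r$.

**Part 4.** Put $m=3\cdot2^r/(3\cdot2^r-4)$ and $t_k=m(1-\frac43\,2^{-k})$ for $1\le k\le r$. Then $t_r=1$, $t_{k+1}\le2t_k$, and $2t_{k+1}-t_k=m$. For $k<l$,

$$c_2(\{t_k,t_l\})=\min\{2t_l-t_k,\ t_l+t_k\}\ge m.$$

If $\beta>1/r$, some set in any $\beta$-cover contains two of these points, so it costs at least $m$.

If $\beta>1-1/r$, some set contains all of $1,\frac12,\dots,2^{1-r}$. It costs at least $2-2^{1-r}$. Both bounds strictly exceed the corresponding values in parts 2 and 3. □

**Strict improvement over scalars.** Given $\beta<1$, choose $r\ge2$ with $1-1/r\ge\beta$, and use the sets (10) for arbitrary $\nu$. For $k<r$, the union in (2) omits the interval $(\psi(y_{k-1}),y_k)$, which is nonempty because $\psi(y)\le2y$. For $k=r$, the cost is $\psi(y_{r-1})<\psi(1)$. Thus $m_\nu(\beta)<\psi(1)=1+\nu/2$, which completes the proof of Theorem 4.3.

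**Computing other values.** Let $\nu>0$. A window ending at $v$ is followed by one beginning beyond $\psi(v)$. So only $O(\log\ell+1/\nu)$ windows meet $[1/\ell,1]$. Round these outward to multiples of $1/\ell$, and absorb the others into $[0,1/\ell]$. This raises the cost by $O((\log\ell+1/\nu)/\ell)$ and leaves finitely many possible scale sets. For each cost bound, the existence of a $\beta$-cover using these sets is a finite linear feasibility problem.
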